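# Protecting shared information from an attacker who sees where it went: a network security game with a threshold at log n

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the security game of de Witte, Frasca, Overvest and Timmer, $n$ agents share documents by percolation and invest in protection against an attacker, who aims before the documents spread. We ask what happens when the attacker can see where they went. We assume that the network is connected and that the probability that an agent passes a document to nobody is bounded away from 0 and 1. Our results cover all equilibria, pure or mixed. On large vertex-transitive networks where each agent holds $D$ documents on average, the agents over-invest if $D\le c\log n$ and under-invest if $D\ge C\log n$. On tori of dimension at least two and on complete graphs, the transition therefore occurs at the percolation threshold. When $D$ is of order $n$, each agent invests $\Theta(\sqrt{\log n/n})$, while the optimal average is of constant order. Under-investment also holds without transitivity and under partial observation, if expected holdings are comparable and every agent expects to hold far more than $\log n$ observed documents. Finally, on complete graphs with a large non-integer attack cost, over- and under-investment alternate at least of order $\log n$ times while $D$ is of order $\log n$.

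## 1 Introduction

An intruder does not always have to guess where confidential documents are kept. Recipient lists and forwarding records can reveal who received a document without revealing its content. The intruder can then aim at an account that happens to hold many documents. This paper asks how such knowledge changes what the owners of the accounts spend on security.

Two forces act on this spending. An agent's protection also covers the information that others have entrusted to her, which favors under-investments. It also deflects a strategic attacker towards other agents, which can start an arms race and cause over-investments [2, 3, 4].

De Witte, Frasca, Overvest and Timmer [1] put both forces into one model, in which every document spreads through its own percolation of the network. On large vertex-transitive networks, their formula for the investments predicts over-investments until almost every document reaches almost every agent. Their attacker, however, aims before the documents spread. The randomness of the dissemination then enters the game only through its mean.

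We keep their network, dissemination and costs, and let the attacker trace some or all of the documents before he aims. We work in a sparse regime (Assumption 1), where the formula of [1] always gives over-investments for large $n$. Our findings are as follows.

- If every agent expects to hold sufficiently many traced documents, of order $\log n$, then total investment obeys an explicit bound, which needs no symmetry (Theorem 1). On a supercritical complete graph, tracing $\log^2 n$ of the $n$ documents already ends the arms race.
- If all documents are traced and the network is vertex-transitive, over-investments give way to under-investments when the expected holding $D$ is of order $\log n$. For $D$ of order $n$ we find the exact order of the investments (Theorem 2).
- This transition need not be a single crossing. On complete graphs with a large non-integer attack cost, the two outcomes alternate repeatedly for $D$ below $\log n/(\log 4-1)$, and this constant cannot be increased (Theorem 3).

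Section 2 defines the game, and Section 3 studies the fluctuations of the holdings. Section 4 treats general networks and Section 5 vertex-transitive ones. Section 6 discusses examples, and Section 7 concludes. The longer proofs are in the Appendix.

## 2 Dissemination, tracing and the network game

**Information dissemination model.** Let $\mathcal G$ be a connected graph on $V=\{1,\dots,n\}$, with degrees $d_i$, and let $0<p<1$. Agent $l$ owns document $l$. Her transmission network $\mathcal T_l$ keeps each edge open with probability $p$, independently over edges and documents. The document reaches the cluster $\mathcal C_l$ of $l$ in $\mathcal T_l$. We write
$$X_{lj}=\mathbf 1\{j\in\mathcal C_l\},\qquad P_{lj}=\mathbb E X_{lj},\qquad D_j=\sum_l P_{lj},\qquad \bar D=\frac1n\sum_jD_j .$$

**Attack model.** Agent $j$ invests $q_j\in[0,1]$, and an attack on her succeeds with probability $r_j=1-q_j$. The attacker observes $\mathbf q$ and the clusters of a fixed set $O\subseteq V$ of *traced* documents. Put
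$$N_j=\sum_{l\in O}X_{lj},\qquad \bar N_j=\mathbb E N_j,\qquad W_j=N_j+D_j-\bar N_j,\qquad v_j=r_jW_j .$$
Thus $W_j\in[1,n]$ is his estimate of the number of documents held by $j$. He chooses the probability vector $\mathbf a$ that maximizes $\mathbf a\cdot\mathbf v-\frac\omega2\sum_j a_j^2$, where $\omega\ge1$, and attacks one agent drawn from $\mathbf a$.

**Defense model.** Agent $i$ minimizes the probability that her document is stolen plus her cost,
$$\mathbb E\sum_j a_jr_jX_{ij}+\frac\alpha2q_i^2,\qquad \alpha\ge1. \tag{1}$$
The sum of these losses is $\mathbb E[\mathbf a\cdot\mathbf v]+\frac\alpha2\sum_i q_i^2$. A *social optimum* is a vector that minimizes this sum, and $\bar q^O$ denotes its average entry.

**Problem summary.** The agents invest, the documents spread, and the attacker aims. An *equilibrium* is a Nash equilibrium of (1), possibly mixed. One exists because the losses are continuous [9]. The game features *over-investments* if, for every equilibrium and every social optimum, each agent almost surely invests more than $\bar q^O$. *Under-investments* are defined with the opposite inequality.

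The following assumption is in force throughout.

**Assumption 1 (Sparse transmission).** For a fixed $\eta>0$ and all $i$, we have $\eta\le(1-p)^{d_i}\le1-\eta$.

It covers bounded degrees with fixed $p$, and regular graphs of any degree $d$ with $p$ of order $1/d$. The parameters $\alpha,\omega,\eta$ are fixed. The letters $c,C$ denote positive constants that may change from line to line and do not depend on $n$, the network or the equilibrium.

**Relation with the literature.** The game of [1] is the case $O=\emptyset$. On vertex-transitive networks, where $D_j=D$, the optimum there is $D/(\alpha n)$, and the equilibrium level obtained there is
$$\frac{(n-D)D+\omega}{(n-D)D+\alpha n\omega}. \tag{2}$$
Assumption 1 gives $n-D\ge\eta(n-1)$, so (2) exceeds the optimum for large $n$. We use (2) only for comparison. (For $\alpha>1$ it can exceed $\sqrt{2\alpha-1}/\alpha$. An agent then gains by deviating to $1/\alpha$, and (2) is only a stationary point.)

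That noise can weaken a contest goes back to Lazear and Rosen [5]. The closest analysis that we know is by Ryvkin and Drugov [6], who relate effort in symmetric tournaments to the hazard rate of independent continuous shocks. Here the shocks come from the network. They are discrete and dependent, they correlate with the losses, and we must control asymmetric and mixed equilibria as well. Proposition 3 is in the spirit of anti-concentration bounds for Gaussian maxima [7]. The oscillation behind Theorem 3 is a classical feature of discrete maxima [8].

## 3 Fluctuations of the holdings

We use three facts about a sum $B$ of independent Bernoulli variables. Its mass function $f$ is log-concave. Its mode differs from its mean by less than 1 [10]. The tilted law, proportional to $f(b)e^{tb}$, is again the law of such a sum.

**Lemma 1 (Upward shifts).** *Let $\operatorname{Var}B=\sigma^2$ and $11\sqrt{\log n}/\sigma\le h\le1$. There is $b_0$ such that $\Pr\{B\ge b_0\}\le n^{-5}$ and*
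$$f(b+\ell)\ge e^{-h\ell}f(b)\qquad\text{for all integers } b<b_0,\quad 0\le\ell\le 20h^{-1}\log n .$$

*Proof.* Let $\psi(t)=\log\mathbb Ee^{tB}$. Tilting by $t\in[0,1]$ multiplies each Bernoulli variance by at least $e^{-1}$, so $\psi''\ge\sigma^2/e$ on $[0,1]$. Take $b_0=\psi'(h/2)$. Chernoff's bound gives $\Pr\{B\ge b_0\}\le e^{-h^2\sigma^2/(8e)}\le n^{-5}$. Moreover, $\psi'(h)-b_0\ge h\sigma^2/(2e)\ge22h^{-1}\log n$. Hence $b+\ell$ lies below the mode of the law tilted by $h$, and that law is nondecreasing up to its mode. ∎

Holdings of different agents are dependent. The next lemma extracts a part of $N_i$ that affects nobody else. Set
$$K=(22/\eta)^2,\qquad h_i=\sqrt{K\log n/\bar N_i}.$$

**Lemma 2 (Private noise).** *Let $\bar N_i\ge K\log n$. There are a $\sigma$-field $\mathcal F$ and a random variable $B$ such that:*

1. *$\mathcal C_i$, $N_i-B$ and all $W_j$ with $j\ne i$ are $\mathcal F$-measurable;*
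2. *given $\mathcal F$, the variable $B$ is a sum of independent Bernoulli variables;*
3. *outside an $\mathcal F$-event of probability at most $n^{-5}$, Lemma 1 applies to this sum with $h=h_i$.*

*Proof.* For $l\in O\setminus\{i\}$, let $R_l$ be the set of neighbors of $i$ in the cluster of $l$ in $\mathcal T_l-i$. Call $l$ *loose* if $\mathcal T_l$ has no open edge at $i$, or has exactly one and it leads to $R_l$. In both cases $\mathcal C_l\setminus\{i\}$ is the cluster of $l$ in $\mathcal T_l-i$.

Let $\mathcal F$ reveal the set of loose documents, $\mathcal T_l-i$ for each loose $l$, and all of $\mathcal T_l$ for the other $l$. Let $B=\sum_{l\text{ loose}}X_{li}$. Its terms are conditionally independent, with means $\theta_l$ satisfying
$$\frac{\theta_l}{1-\theta_l}=\frac{|R_l|\,p}{1-p}\le(1-p)^{-d_i}-1 .$$
Thus $\theta_l\le1-\eta$, and the conditional variance is at least $\eta s$, where $s=\sum_{l\text{ loose}}\theta_l$. Next,
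$$\Pr\{l\text{ loose},\,X_{li}=1\}=p(1-p)^{d_i-1}\,\mathbb E|R_l|\ge\eta P_{li},$$
so $\mathbb Es\ge\eta\bar N_i/2$. The variable $s$ is a sum of independent terms in $[0,1]$. Hence $s\ge\eta\bar N_i/4$, except with probability $e^{-\eta\bar N_i/16}\le n^{-5}$. The conditional variance is then at least $\eta^2\bar N_i/4$, as required. ∎

When $D=O(\log n)$ we need a finer description of the largest holdings. Let $\mathcal G$ be vertex-transitive and $O=V$. Define
$$Y_k=|\{j:N_j\ge k\}|,\qquad \mu_k=\mathbb EY_k,\qquad \kappa=\max\{k:\mu_k\ge\log^{10}n\}.$$
Let $Q_k$ count the ordered pairs of distinct agents who both hold at least $k$ documents and have a document in common. An event is *negligible* if its probability decays faster than every power of $n$.

**Proposition 1 (Largest holdings).** *Suppose that $D=O(\log n)$. For large $n$:*

1. *$c\log^{1/3}n\le\kappa<\log^2n$ and $\mu_\kappa=n^{o(1)}$. There is $z\ge1+c$ such that $\mu_{k+1}\le\mu_k/z$ for $k\ge\kappa$, and $z\to\infty$ if $D=o(\log n)$.*
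2. *Outside a negligible event, $\max_jN_j\le\log^2n$ and $\mu_\kappa/2\le Y_\kappa\le2\mu_\kappa$.*
3. *For $\kappa\le k\le\log^2n$, we have $\mathbb EQ_k\le e^{-c\kappa}\mu_k+n^{-10}$ and $\operatorname{Var}Y_k\le\mu_k+\mathbb EQ_k$.*

The proof is in Appendix A.

## 4 Security under informed attacks

### 4.1 The attack vector

As in [1], the optimal attack is $a_j=(v_j-\tau)_+/\omega$, where $\tau$ solves $\sum_j(v_j-\tau)_+=\omega$. Let
$$S=\{j:v_j>\tau\},\qquad S^+=\{j:v_j\ge\tau\}.$$
The following facts are read off from these formulas.

- **(F1)** The threshold $\tau$ is nondecreasing in $\mathbf v$ and 1-Lipschitz in the maximum norm. The probability $a_i$ is nonincreasing in $v_j$ for $j\neq i$. Also, $i\in S^+$ if and only if $\sum_j(v_j-v_i)_+\le\omega$.
- **(F2)** The one-sided derivatives are $\partial a_j/\partial v_i=(\mathbf 1\{j=i\}-1/|A|)/\omega$ for $j\in A$, and zero for $j\notin A$. For the right derivative, $A=S\cup\{i\}$ if $i\in S^+$. For the left derivative, $A=S^+$ if $i\in S$. In the remaining cases $A$ is empty.
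- **(F3)** Let $t_i$ be the threshold computed without agent $i$. Then $a_i=0$ for $v_i\le t_i$. From $t_i$ on, $a_i$ grows with slope in $[\frac1{2\omega},\frac1\omega)$ until it reaches 1.

We denote the right derivative of $a_i$ in $v_i$ by
$$g_i=\frac{\mathbf 1\{i\in S^+\}}{\omega}\Big(1-\frac1{|S\cup\{i\}|}\Big).$$

**Lemma 3 (Marginal conditions).** *Let $q_i$ lie in the support of agent $i$'s equilibrium strategy. With $q_i$ held fixed in the expectations,*
$$\alpha q_i\le\mathbb E[a_i+v_ig_i], \tag{3}$$
*and, if $q_i<1$,*
$$\alpha q_i\ge\mathbb E M_i,\qquad M_i=\mathbf 1\{i\in S\}\Big(a_i+\frac{W_i}{\omega|S^+|}\sum_{j\in S^+}(r_i-r_jX_{ij})\Big). \tag{4}$$
*At a social optimum, put $\beta_i=\mathbb E[\mathbf 1\{i\in S\}W_i(2a_i-1/|S|)]$. Then*
$$\alpha q_i\le\beta_i\ \text{ if }q_i>0,\qquad \alpha q_i\ge\beta_i\ \text{ if }q_i<1. \tag{5}$$

*Proof.* All functions involved are Lipschitz, so one-sided derivatives commute with expectations. By (F2), when $A\neq\emptyset$ the derivative of $\sum_ja_jr_jX_{ij}$ in $r_i$ is
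$$a_i+\frac{W_i}{\omega}\Big(r_i-\frac1{|A|}\sum_{j\in A}r_jX_{ij}\Big).$$
Lowering $r_i$ does not pay, which gives (4). Raising $r_i$ does not pay, which gives (3) after dropping the terms $j\ne i$. For $q_i=0$, (3) is trivial.

Similarly, the derivative of $\mathbf a\cdot\mathbf v$ in $v_i$ is $2a_i-1/|A|$ when $A\ne\emptyset$. The right derivative is therefore at most $\mathbf 1\{i\in S\}(2a_i-1/|S|)$, and the left derivative is at least this quantity. This gives (5). ∎

### 4.2 Investments on general networks

**Proposition 2 (Thefts and the social optimum).** *Under any strategies, the expected number of stolen documents is at least $\bar D-\mathbb E\sum_iq_i$. Every social optimum satisfies $n\bar q^O\ge\bar D/(1+\alpha)$.*

*Proof.* The attack favors larger values, so
$$\mathbf a\cdot\mathbf v\ge\frac1{|S|}\sum_{j\in S}v_j\ge\frac1n\sum_jv_j.$$
Taking expectations and using $D_j\le n$ proves the first claim. At an optimum, (5) gives $\alpha q_i\ge\alpha r_iq_i\ge r_i\beta_i$ for every $i$. By the same two inequalities, $\sum_ir_i\beta_i\ge\mathbb E[\mathbf a\cdot\mathbf v]\ge\bar D-\sum_iq_i$. ∎

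The incentive to deflect the attack is at most $v_ig_i$. We now bound it by the probability of being attacked, whatever the agents invest.

**Proposition 3 (Near ties are rare).** *If $\bar N_i\ge K\log n$, then for every vector $\mathbf q$,*
$$\mathbb E[v_ig_i]\le6e^3h_iD_i\,\mathbb Ea_i+3n^{-4}.$$

*Proof.* We may assume $r=r_i>0$. Condition on $\mathcal F$, outside the exceptional event of Lemma 2. Then $a_i$ and $g_i$ are functions of the value $b$ of $B$, and $v_i$ is affine in $b$ with slope $r$.

Let $J=\{b<b_0:g_i(b)>0\}$. By (F3), $|J|\le2\omega/r+1\le3\omega/r$. Put $\ell=\lceil1/h_i\rceil$ and $\zeta=\min\{1,r\ell/(2\omega)\}$. For $b\in J$ and $\ell\le u<2\ell$, we have $a_i(b+u)\ge\zeta$ by (F3). Since $u\le3/h_i$, Lemma 1 gives $f(b+u)\ge e^{-3}f(b)$.

Each integer equals $b+u$ for at most $\min\{|J|,\ell\}\le3\omega\zeta/r$ such pairs. Summing $f(b+u)a_i(b+u)$ over all pairs gives
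$$\ell\,\zeta\, e^{-3}\sum_{b\in J}f(b)\le\frac{3\omega\zeta}r\,\mathbb E[a_i\mid\mathcal F].$$
As $g_i\le1/\omega$, it follows that
$$\mathbb E[rg_i\mathbf 1\{B<b_0\}\mid\mathcal F]\le3e^3h_i\,\mathbb E[a_i\mid\mathcal F].$$
Finally, $W_i\le2D_i$ except with probability $e^{-\bar N_i/3}\le n^{-5}$. The three exceptional events have total probability at most $3n^{-5}$, and $v_ig_i\le n$ on them. ∎

**Theorem 1 (Equilibria on general networks).** *Under Assumption 1, suppose that $\bar N_i\ge K\log n$ for all $i$. Then every equilibrium satisfies*
$$\alpha\,\mathbb E\sum_iq_i\le C\max_i D_i\sqrt{\frac{\log n}{\bar N_i}},$$
*where $C$ depends only on $\eta$. If moreover $\min_i\bar N_i/\log n\to\infty$ and $\max_iD_i=O(\bar D)$, then the expected total investment is a vanishing fraction of the optimal one, and at least $(1-o(1))\bar D$ documents are stolen in expectation.*

*Proof.* Since $h_iD_i\ge1$, inequality (3) and Proposition 3 give
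$$\alpha q_i\le Ch_iD_i\,\mathbb E[a_i\mid q_i]+3n^{-4} \tag{6}$$
at every point of the support. Take expectations and use $\sum_ia_i=1$. The last claims follow from Proposition 2. ∎

## 5 Security on vertex-transitive networks

In this section $\mathcal G$ is vertex-transitive and all documents are traced, so $W_j=N_j$ and $\bar N_j=D$.

**Theorem 2 (Threshold at $\log n$).** *Under Assumption 1, the following hold for large $n$, uniformly over equilibria, social optima, agents $i$, and points $q_i$ in the support of their strategies.*

- *(a) If $D=o(\log n)$, then $q_i/\bar q^O\to\infty$.*
- *(b) If $D\ge K\log n$, then $q_i\le C\sqrt{D\log n}/n$, and hence $q_i/\bar q^O\le C\sqrt{\log n/D}$.*
- *(c) If $D\ge\varepsilon n$ for a fixed $\varepsilon>0$, then $q_i\ge c\sqrt{\log n/n}$. Thus the bound in (b) has the right order.*

*In particular, there are constants $c_0,C_0>0$ such that, for large $n$, the game features over-investments if $D\le c_0\log n$ and under-investments if $D\ge C_0\log n$.*

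*Proof.* For (b), let $q^*$ be the largest point of any support, belonging to agent $i$, and fix $q_i=q^*$. Then $r_j\ge r_i$ almost surely for all $j$. By (F1), $a_i$ is at most its value when everybody invests $q^*$. That value has mean $1/n$ by transitivity. Now apply (6) and Proposition 2.

Parts (a) and (c) are proved in Appendices B and C. The constant $C_0$ comes from (b). If no $c_0$ existed, a sequence of counterexamples would contradict (a). ∎

Between the two constants, the outcome is decided by one statistic of the dissemination. Let $m_0$ be the size of the support $S$ when nobody invests.

**Proposition 4 (Investments in the window).** *If $D=O(\log n)$ and $\omega$ is not an integer, then, with the same uniformity,*
$$\frac{q_i}{\bar q^O}=(1+o(1))\,\frac{\mathbb Em_0-1}{\omega}+o(1).$$

The proof is in Appendix B. The quantity $\mathbb Em_0$ need not be monotone in $p$, because holdings are integers.

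**Theorem 3 (Alternation on complete graphs).** *Let $\mathcal G$ be the complete graph, and put $y_*=1/(\log4-1)\approx2.59$.*

- *(a) Fix $0<y_1<y_2<y_*$. For every sufficiently large non-integer $\omega$ and all large $n$, the game switches between over- and under-investments at least $c\log n$ times as $p$ increases through the range $y_1\log n\le D\le y_2\log n$.*
- *(b) Fix $y>y_*$. For every sufficiently large non-integer $\omega$ and all large $n$, the game features under-investments when $D=y\log n$.*

The proof is in Appendix D.

## 6 Discussion

Theorem 2 ties the economic transition to the percolation transition.

**Example 1 (Tori and complete graphs).** Take the torus with $n$ nodes in a fixed dimension $\nu\ge2$, with $O=V$ and fixed $p$. Let $p_c$ be the critical probability of $\mathbb Z^\nu$.

For $p<p_c$, the radius of a cluster in $\mathbb Z^\nu$ has an exponential tail [11, Chapter 5], so $D$ is bounded and the agents over-invest. For $p>p_c$, the cluster is infinite with positive probability, so $D\ge cn^{1/\nu}$ and the agents under-invest.

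Likewise, on the complete graph with $p=\lambda/n$, the agents over-invest for fixed $\lambda<1$, where $D$ is bounded. They under-invest for fixed $\lambda>1$, where $D$ is of order $n$. Formula (2) exceeds the optimum in all these cases.

**Example 2 (A few traced documents).** Take the complete graph with $p=\lambda/n$, $\lambda>1$ and $\alpha=1$. At the investments (2), at most $n\omega/(n-D)=O(1)$ documents are stolen in expectation.

Now let the attacker trace $\lceil\log^2n\rceil$ documents. Then $\bar N_i\ge c\log^2n$. By Theorem 1, in every equilibrium he steals at least $(1-o(1))D$ documents, which is of order $n$. Yet tracing changes his estimate of any target by at most $\lceil\log^2n\rceil$. Almost all of his gain comes from the fall in the agents' investments.

These results have a simple reading. In [1], all agents are tied in the attacker's eyes, so each gains from a small extra investment. Once he sees the holdings, only agents near the maximum can be attacked. If $D\ll\log n$, the tail of the holdings is steep, many agents tie for the maximum, and deflection still pays. If $D\gg\log n$, near ties are rare, and deflection is worth less than the protection that an investment gives to the others.

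## 7 Conclusion

Under sparse transmission, over-investment against a strategic attacker depends on what he knows about the dissemination. If he sees all of it on a vertex-transitive network, over-investment survives only while agents hold $O(\log n)$ documents on average.

Several cases remain open. Assumption 1 excludes dense networks with fixed $p$. Without transitivity we have proved only the under-investment side. We have shown the bound in Theorem 2(b) to be sharp only when $D$ is of order $n$. Finally, Proposition 4 leaves out integer $\omega$, where agents can sit exactly at the attacker's threshold.

## Appendix A. Proof of Proposition 1

Write $N=N_1$ and $\pi_k=\mu_k/n=\Pr\{N\ge k\}$, and let $d$ be the degree. Since $\pi_k\le D^k/k!$, the event $\max_jN_j\ge\lfloor\log^2n\rfloor$ is negligible, and $\kappa<\log^2n$. We use the Harris and BK inequalities [11, Chapter 2] on the product space of all transmission networks.

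**Step 1: the tail does not fall too fast.** Arrange the numbers $P_{l1}$ as $P_{(1)}\ge P_{(2)}\ge\cdots$, and put $\rho_k=\sum_{l>k}P_{(l)}$. By connectedness, one of the first $k$ owners has a neighbor outside this set. Hence $P_{(k+1)}\ge pP_{(k)}$, and so $\rho_k\ge(p/2)\rho_{k-1}$.

We claim that $\rho_k\ge\exp(-C\log^{2/3}n)$ for $k\le\kappa$. Assumption 1 gives $dp\ge\eta$. If $d\ge2\log^2n$, then $\rho_k\ge(d-k)p\ge\eta/2$. Otherwise $p\ge\eta/(2\log^2n)$, and we put $t=\lfloor\log^{1/3}n\rfloor$.

- If $k\le t$, then $\rho_k\ge(p/2)^t$, because $\rho_0=D\ge1$.
- If $k>t$, holding $k$ documents requires holding $t$ of them beyond the first $k-t$. Hence $1/n\le\pi_k\le\rho_{k-t}^{\,t}$, and $\rho_k\ge n^{-1/t}(p/2)^t$.

This proves the claim. Adding one document to each possible set of $k$ documents gives
$$(k+1)\Pr\{N=k+1\}\ge\rho_k\Pr\{N=k\}.$$
Therefore $\pi_k\le\pi_{k+1}\exp(C\log^{2/3}n)$ for $k\le\kappa$. Since $\pi_1=1$ and $\mu_{\kappa+1}<\log^{10}n$, we obtain $\kappa\ge c\log^{1/3}n$ and $\mu_\kappa=n^{o(1)}$.

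**Step 2: tilting.** The mode of $N$ exceeds $D-1$ and has probability at least $c/\sqrt D$. As $\pi_\kappa=n^{-1+o(1)}$, it follows that $\kappa>D$.

For $\kappa\le k\le\log^2n$, choose $z_k>1$ so that the law of $N$ weighted by $z_k^N$ has mean $k$. Then $z_k$ increases with $k$, and $k\le z_kD$. The tilted law has mode $k$ and variance at most $k$. With $\Phi(z)=\mathbb Ez^N$, Chebyshev's inequality gives
$$\pi_k\ge ck^{-1/2}\,\Phi(z_k)z_k^{-k}. \tag{7}$$
Take $z=z_\kappa$. Since $\Phi(z)\ge1$, (7) yields
$$Dz\log z\ge\kappa\log z\ge(1-o(1))\log n.$$
Thus $z\ge1+c$, and $z\to\infty$ if $D=o(\log n)$. The tilted law is nonincreasing from $\kappa$ on, so $\mu_{k+1}\le\mu_k/z$ for $k\ge\kappa$. This proves item 1.

**Step 3: concentration.** The tree-graph inequality [12] gives $\mathbb E|\mathcal C_l|^k\le(2kD^2)^k$. Put $L=\log^4n$ and take $k=\lfloor L/(4D^2)\rfloor$. By Markov's inequality, the event that some cluster is larger than $L$ is negligible.

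Replace each cluster $\mathcal C_l$ larger than $L$ by $\{l\}$, and let $LZ$ be the resulting value of $Y_\kappa$. Let $Z_l$ be the minimum of $Z$ over the $l$-th cluster, which is attained at $\{l\}$. Then
$$0\le Z-Z_l\le1,\qquad \sum_l(Z-Z_l)\le\kappa Z,$$
because only agents with exactly $\kappa$ documents contribute. For a function of independent variables with these two properties, [13] gives
$$\Pr\{|Z-\mathbb EZ|\ge t\}\le2\exp\Big(-\frac{t^2}{2\kappa(\mathbb EZ+t)}\Big).$$
Since $\mathbb EZ/\kappa\ge c\log^4n$, taking $t=\mathbb EZ/3$ proves item 2.

**Step 4: pairs.** Fix $k$ and now write $z=z_k$. Put $w_{li}=\mathbb Ez^{X_{li}}$ and $\theta_{li}=zP_{li}/w_{li}$. By transitivity, $\prod_lw_{li}=\Phi(z)$ and $\sum_l\theta_{li}=k$ for each $i$. For $i\ne j$, define
$$\phi_l=\frac{\mathbb Ez^{(X_{li}+X_{lj})/2}}{\sqrt{w_{li}w_{lj}}}=1-\frac12\,\mathbb E\Big(\frac{z^{X_{li}/2}}{\sqrt{w_{li}}}-\frac{z^{X_{lj}/2}}{\sqrt{w_{lj}}}\Big)^2\le1 .$$

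Let $l\notin\{i,j\}$, and suppose that $P_{li}\ge P_{lj}$. The outcome $(X_{li},X_{lj})=(0,0)$ has probability at least $\eta$, because $l$ may be isolated. If the document reaches $i$ or $j$, it reaches one of them by a path that avoids the other. The existence of such a path is independent of the isolation of the other agent. Hence $\Pr\{X_{li}\ne X_{lj}\}\ge\eta P_{li}$, and the outcome $(1,0)$ has probability at least $\eta P_{li}/2$.

Keeping only these two outcomes and using $x^2+x'^2\ge(x-x')^2/2$, we obtain
$$1-\phi_l\ge\frac{\eta P_{li}}8\cdot\frac{(\sqrt z-1)^2}{w_{li}}\ge c\,\theta_{li}=c\max\{\theta_{li},\theta_{lj}\}.$$
The case $P_{li}<P_{lj}$ is symmetric. Thus $\prod_{l'\ne l}\phi_{l'}\le e^{-c(k-3)}$ for every $l$.

Let $E_{ijl}$ be the event that $i,j\in\mathcal C_l$ and $|\mathcal C_l|\le L$. Markov's inequality and the independence of the documents give
$$\Pr\{N_i\ge k,\ N_j\ge k,\ E_{ijl}\}\le\Phi(z)z^{-k}e^{-c(k-3)}\,\frac{z\Pr(E_{ijl})}{\sqrt{w_{li}w_{lj}}}.$$
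Use $2/\sqrt{w_{li}w_{lj}}\le1/w_{li}+1/w_{lj}$ and $\sum_j\Pr(E_{ijl})\le LP_{li}$. The last fraction then sums over $i,j,l$ to at most $Lnk$. By (7),
$$\mathbb EQ_k\le CLk^{3/2}e^{-ck}\mu_k+n^{-10}.$$
Since $\kappa\ge c\log^{1/3}n$, this gives the first bound of item 3.

If $i$ and $j$ have no document in common, the events $N_i\ge k$ and $N_j\ge k$ occur disjointly. By the BK inequality, $\mathbb E[Y_k(Y_k-1)]\le\mu_k^2+\mathbb EQ_k$, which is the second bound. ∎

## Appendix B. Proof of Theorem 2(a) and Proposition 4

Assume $D=O(\log n)$. We work outside the negligible event of Proposition 1(2). All integrands are polynomially bounded, so this event does not affect the estimates.

**Step 1: investments are small.** Take an equilibrium or a social optimum. Let $q^*$ be the largest investment in its support, belonging to agent $i$, and put $r^*=1-q^*$. By (3) or (5), with $q_i=q^*$ fixed,
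$$\alpha q^*\le\mathbb E[\mathbf 1\{i\in S^+\}N_i(2a_i+r^*)].$$
If $N_i<\kappa$, then at least $Y_\kappa\ge\frac12\log^{10}n$ agents have $v_j\ge v_i+r^*$. In that case $a_i\le1/Y_\kappa$, and by (F1), $i\in S^+$ requires $r^*Y_\kappa\le\omega$.

If $r^*\le2\omega\log^{-10}n$, the right-hand side above is therefore $o(1)$, while $q^*\to1$. This is impossible. So $r^*$ is larger, and $i\in S^+$ forces $N_i\ge\kappa$. Hence
$$\alpha q^*\le3\pi_\kappa\log^2n+n^{-10}=n^{-1+o(1)}.$$

**Step 2: the attack is almost unaffected.** By Step 1, $|v_j-N_j|\le\delta$ for all $j$, with $\delta=n^{-1+o(1)}$. Let $\mathbf a^0,\tau_0,S_0,S_0^+$ refer to zero investments.

Since $Y_\kappa>\omega$, we have $\tau_0>\kappa-1$. So every agent in $S_0^+$ holds at least $\kappa$ documents, and $m_0\le2\mu_\kappa=n^{o(1)}$. Moreover, $m_0(N_j-\tau_0)\in\mathbb Z+\omega$. Thus $|N_j-\tau_0|$ is either zero or at least $c/m_0$, and it cannot be zero if $\omega\notin\mathbb Z$. By (F1),
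$$S_0\subseteq S\subseteq S^+\subseteq S_0^+,\qquad |a_j-a_j^0|\le2\delta\,\mathbf 1\{N_j\ge\kappa\}, \tag{8}$$
and the four sets coincide if $\omega\notin\mathbb Z$. Errors of size $O(\delta\log^2n)\mathbf 1\{N_i\ge\kappa\}$ have expectation $o(1/n)$. In particular, (4) gives
$$\alpha q_i\ge\frac\kappa\omega\,\mathbb E\Big[\mathbf 1\{i\in S\}\frac{|S^+\setminus\mathcal C_i|}{|S^+|}\Big]-o(1/n). \tag{9}$$

Proposition 1(1) implies that, for every fixed $\varepsilon>0$,
$$\mathbb E\sum_jN_j\mathbf 1\{N_j>(1+\varepsilon)\kappa\}\to0. \tag{10}$$
Hence any random weighted average of the holdings in $S_0$ has mean $(1+o(1))\kappa$. By (5), (8) and transitivity, every social optimum satisfies
$$n\alpha\bar q^O\le(2+o(1))\kappa. \tag{11}$$

**Step 3: Theorem 2(a).** It suffices to argue along subsequences. Let $k_0$ be the largest level with $\mu_{k_0}\ge1$. If $\mu_{k_0}\to\infty$, take $k=k_0$. If $\mu_{k_0}$ is bounded, take $k=k_0-1$ and use $z\to\infty$. In both cases $k\ge\kappa$, $\mu_k\to\infty$ and $\mu_{k+1}=O(1)$.

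Consider the event
$$H=\{Y_{k+1}=0,\ Y_k\ge\mu_k/2,\ Q_k\le\mu_k\},$$
which is invariant under automorphisms. By Harris' inequality, its first condition has probability at least $(1-\pi_{k+1})^n\ge c$. By Proposition 1(3), the other two have probability tending to 1. So $\Pr(H)\ge c$.

On $H$, all four sets in (8) equal $\{j:N_j=k\}$. If $j\in\mathcal C_i$, then $i$ and $j$ share document $i$. Hence, on $H$,
$$\sum_{i\in S_0}\frac{|S_0\setminus\mathcal C_i|}{m_0}\ge m_0-1-\frac{Q_k}{m_0}\ge\frac{\mu_k}2-3 .$$
By (9) and transitivity, $n\alpha q_i\ge c\kappa\mu_k$. Comparison with (11) proves the claim.

**Step 4: Proposition 4.** Now $S=S^+=S_0$. By (8), (10) and transitivity, $n\beta_i=(1+o(1))\kappa$ for all $i$. So (5) gives $n\alpha\bar q^O=(1+o(1))\kappa$. In equilibrium, (3) and (10) give
$$n\alpha q_i\le1+o(1)+(1+o(1))\frac\kappa\omega(\mathbb Em_0-1).$$

For the lower bound, let $Q^0$ count the ordered pairs of distinct agents in $S_0$ with a common document. By (9),
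$$n\alpha q_i\ge\frac\kappa\omega\,\mathbb E\Big[m_0-1-\frac{Q^0}{m_0}\Big]-o(1).$$
Either $S_0=\{j:N_j\ge\kappa\}$, or all agents of $S_0$ hold more than $\kappa$ documents. Therefore $Q^0/m_0\le2Q_\kappa/\mu_\kappa+Q_{\kappa+1}$. This has mean $o(1)$ by Proposition 1(3). Since $\kappa\to\infty$, the result follows. ∎

## Appendix C. Proof of Theorem 2(c)

Let $q_*$ be the smallest point of any support, belonging to agent $i$. By part (b), $q_*\le1/2$. Fix $q_i=q_*$ and any investments $q_j\ge q_*$ of the others. By (4), it suffices to prove $\mathbb EM_i\ge ch$, where $h=h_i$ is of order $\sqrt{\log n/n}$.

Since $r_i\ge r_j$, we always have $M_i\ge a_i$. By (F1) and transitivity, $\mathbb Ea_i\ge1/n$.

Let $\Pr'$ and $\mathbb E'$ be conditioned on $\mathcal C_i=\{i\}$, an event of probability at least $\eta$. Put $\Gamma=v_i-t_i$ and $\gamma=\Pr'\{\Gamma>0\}$. Isolating document $i$ leaves $v_i$ unchanged and can only lower $t_i$. Hence $\gamma\ge\mathbb Ea_i\ge1/n$.

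Under this conditioning, if $0<\Gamma\le1$, then $0<a_i<1$ by (F3). So $|S^+|\ge2$ and $M_i\ge v_i/(2\omega)\ge N_i/(4\omega)$. If $\Gamma>1$, then $M_i\ge a_i\ge1/(2\omega)$. In particular, we are done if $\gamma\ge n^{-1/4}$. Assume that $\gamma<n^{-1/4}$.

**Step 1: there is mass just below the threshold.** Put
$$Z=8h\min\{\Gamma+2,0\},\qquad \xi=\mathbb E'[e^{Z/2}\mathbf 1\{\Gamma\le0\}],\qquad \chi=\mathbb E'e^Z\in[\gamma,\gamma+\xi].$$
Let $Z_l'$ be the value of $Z$ after resampling document $l\ne i$. Resampling changes $\Gamma$ by at most 2. So it changes $Z$ by at most $16h$, and not at all if $\Gamma>0$. The modified logarithmic Sobolev inequality [14, Theorem 6.15] gives the first inequality in
$$\mathbb E'[Ze^Z]-\chi\log\chi\le\sum_{l\neq i}\mathbb E'[e^Z(Z-Z'_l)_+^2]\le256h^2n\,\xi .$$
Since $-Ze^Z\le e^{Z/2}\mathbf 1\{\Gamma\le0\}$, we get $\chi\log(1/\chi)\le C\xi\log n$. If $\xi<\gamma$, then $\gamma\le\chi\le2n^{-1/4}$, so the left-hand side is at least $c\gamma\log n$. In either case $\xi\ge c\gamma\ge c/n$.

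**Step 2: shifting this mass.** Condition on the $\sigma$-field $\mathcal F$ of Lemma 2, outside its exceptional event. Then $\Gamma$ is affine in $B$, with slope in $[1/2,1]$. Let $b_1$ be the least integer at which $\Gamma>0$, so that $0<\Gamma\le1$ at $b_1$.

At $b_1-\ell$, with $\ell\ge1$, we have $\Gamma\le-(\ell-1)/2$, and hence $e^{Z/2}\le e^{10-2h\ell}$. If $b_1-\ell<b_0$ and $\ell\le20h^{-1}\log n$, Lemma 1 gives $f(b_1-\ell)\le e^{h\ell}f(b_1)$. All remaining cases, including the exceptional event, contribute $O(n^{-5})$ to $\xi$. Summing over $\ell$, we find
$$\xi\le Ch^{-1}\Pr{}'\{0<\Gamma\le1\}+O(n^{-5}).$$
Thus $\Pr'\{0<\Gamma\le1\}\ge ch/n$. Since $N_i\ge\varepsilon n/2$ except with exponentially small probability, $\mathbb EM_i\ge ch$. ∎

## Appendix D. Proof of Theorem 3

Let $D=y\log n$, with $y$ in a compact subset of $(0,\infty)$. Then $np\to1$, since $D$ is bounded below the Erdős–Rényi threshold and linear above it. So Assumption 1 holds with $\eta=1/3$. In this appendix the constants do not depend on $\omega$, and $n\to\infty$ with $\omega$ fixed.

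By symmetry, $N_1-1$ is binomial with parameters $n-1$ and $(D-1)/(n-1)$. Let $x=x(y)>1$ solve
$$y(x\log x-x+1)=1.$$
Then $x>2$ exactly when $y<y_*$, and $yx(y)$ is increasing in $y$. By Stirling's formula, the levels with $\log\mu_k=o(\log n)$ satisfy $k=(x+o(1))D$ and $\mu_k/\mu_{k+1}=x+o(1)$.

Put $U_k=\sum_j(N_j-k)_+=\sum_{b>k}Y_b$ and $u_k=\mathbb EU_k$. Then $m_0=Y_b$ for the least $b$ with $U_b<\omega$. For levels with $u_k$ of order $\omega$,
$$\mu_k=(x-1+o(1))u_k,\qquad \mu_{k+1}=(1-1/x+o(1))u_k,\qquad \operatorname{Var}U_k\le C\omega. \tag{12}$$
The last bound follows by adding the standard deviations given by Proposition 1(3). Fix a small $\varepsilon\in(0,1/4)$.

**Step 1: if $u_k=(1-\varepsilon)\omega$, then $\mathbb Em_0\ge\mu_k-C\sqrt\omega$.** Indeed, $m_0\ge Y_k$ when $U_k<\omega$. The complementary event has probability at most $C/\omega$, and $\mathbb EY_k^2\le C\omega^2$. Apply the Cauchy–Schwarz inequality.

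**Step 2: if $(1+\varepsilon)\omega\le u_k\le C\omega$, then $\mathbb Em_0\le\mu_{k+1}+C$.** By Proposition 1(2) and Harris' inequality,
$$\mathbb Em_0\le\mu_{k+1}+\sum_{b=\kappa}^k\mu_b\Pr\{U_b<\omega\}+o(1).$$
Only boundedly many terms have $\mu_{b+1}\le2\omega$. Each of them is $O(1)$, because $\Pr\{U_b<\omega\}\le\Pr\{U_k<\omega\}\le C/\omega$.

For the other terms we use the Chen–Stein bound for increasing events of independent variables [15, Chapter 2]. It says that the total variation distance between $Y_b$ and the Poisson law with mean $\mu_b$ is at most
$$\frac{\operatorname{Var}Y_b-\mu_b+2\mu_b^2/n}{\mu_b}.$$
At the levels in question this is at most $n^{-c}$, by Proposition 1(3). Since $U_b\ge Y_{b+1}$, we get
$$\Pr\{U_b<\omega\}\le e^{-\mu_{b+1}/8}+n^{-c}.$$
The numbers $\mu_b$ vary geometrically and are $O(\log^{10}n)$, so these terms sum to $O(1)$.

**Step 3: conclusion.** For (a), we have $2<x(y_2)\le x\le x(y_1)$. Choose $\varepsilon$ so that $(1-\varepsilon)(x-1)>1$ and $(1+\varepsilon)(1-1/x)<1$ throughout this range. Take $\omega$ large and non-integer. By (12), Steps 1 and 2, and Proposition 4, the game features over-investments when $u_k=(1-\varepsilon)\omega$ and under-investments when $u_k=(1+\varepsilon)\omega$.

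Fix a nondegenerate closed interval inside $(y_1x(y_1),\,y_2x(y_2))$, and consider the integers $k$ for which $k/\log n$ lies in it. As $p$ crosses the given range, $u_k$ increases continuously from $o(1)$ to a value tending to infinity. It therefore takes the two values above at points $p_k^-<p_k^+$. At $p_k^+$,
$$u_{k+1}=\frac{(1+\varepsilon)\omega}{x+o(1)}<(1-\varepsilon)\omega,$$
so $p_k^+<p_{k+1}^-$. This gives at least $c\log n$ switches.

For (b), we have $x<2$. Choose $\varepsilon$ with $(x-1)(1+\varepsilon)<1$, and let $k$ be the largest level with $u_k\ge(1+\varepsilon)\omega$. Then $u_k\le C\omega$ and
$$\mu_{k+1}=(x-1+o(1))u_{k+1}\le(x-1+o(1))(1+\varepsilon)\omega.$$
Step 2 and Proposition 4 give under-investments for large non-integer $\omega$. ∎
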